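# Exact Convergence Rate and Second-Order Optimality of Probabilistic Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast probabilistic differential dynamic programming (PDDP) converges under its ordinary backtracking line search, and to which points. PDDP is known to approach a stationary point. We show that, outside a set of initial controls of Hausdorff codimension at least one, the Hessian at the limit is positive semidefinite. If the limit is nondegenerate, it is a strict local minimizer, and the error after $i$ iterations lies between two constant multiples of $r^i$, with $r$ in closed form. The formula holds even where the full step is unstable. The results require a slow enough reduction of the step and a nonresonance condition, which generic algorithm parameters satisfy on any given problem with isolated stationary points. The proof shows that the accepted steps either become constant or asymptotically follow an irrational rotation of a circle.**

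***Index Terms*— Backtracking line search, convergence rate, dynamic programming, Gaussian processes (GPs), saddle points, trajectory optimization.**

## I. Introduction

Model-based reinforcement learning alternates between fitting a dynamics model and optimizing a trajectory under that model. Differential dynamic programming (DDP) [1] and its variant with linearized dynamics [2] are standard tools for the second task. Pan, Boutselis, and Theodorou [3] applied this variant to Gaussian beliefs propagated through a GP model, and called the method PDDP. Their main result [3, Th. 1] states that the cost and the controls converge to a stationary point from any initialization. It gives no rate, and it allows the limit to be a saddle.

Other global analyses of DDP for general nonconvex problems also end at first-order stationarity [4]–[6]. Local rates are known when the full step is taken [7], [8]. Global optimality is known for strongly convex state costs and a surjective control Jacobian [9], but surjectivity is impossible when the belief has more coordinates than the control.

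The obstacle to a finer result is the line search. PDDP discards the curvature of the dynamics, so the full step can be rejected arbitrarily close to a solution. The search restarts from the full step at every iteration, which makes the iteration map discontinuous. Neither linearization nor the stable manifold theorem then applies. Even for gradient descent, Lee *et al.* [10] asked whether backtracking avoids saddles, and Muşat and Boumal [11] gave a positive answer only after changing the search so that its steps become constant.

This paper analyzes the search without such a change. Its contributions are the following.

1) For every initialization, the iteration terminates or has an asymptotic rate, which belongs to an explicit finite list.
2) Outside a set of initializations of codimension at least one, the limit satisfies the second-order necessary condition.
3) Outside the same set, the rate at a nondegenerate limit is an explicit function of two extreme eigenvalues, with matching upper and lower bounds.
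4) When the steps keep switching, this rate is strictly better than that of the best constant step.

We use hypotheses that [3] does not. The data are real analytic, as is the case for GP moment matching. The step reduction factor, which [3] leaves unspecified, must be large enough: $0.76$ suffices for the line search constants suggested there. Finally, certain resonant parameter values are excluded.

Section II describes the problem, the algorithm, and the rate function. Section III contains the analysis, which leads to Theorem 1, and a comparison with earlier work. Section IV gives examples, and Section V discusses what remains open.

## II. Preliminaries

### A. Problem Formulation

A belief $\mathbf b=(\boldsymbol\mu,\boldsymbol\Sigma)$ consists of a mean and a positive semidefinite covariance. Let $\mathcal B$ be the set of beliefs. Given $\mathbf b_1\in\mathcal B$, the task is to minimize

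$$J(\mathbf U)=\sum_{k=1}^{H-1}\mathcal L_k(\mathbf b_k,\mathbf u_k)+h(\mathbf b_H),\qquad \mathbf b_{k+1}=\mathcal F(\mathbf b_k,\mathbf u_k) \tag{1}$$

over $\mathbf U=(\mathbf u_1,\dots,\mathbf u_{H-1})\in\mathbb R^d$, where $\mathbf u_k\in\mathbb R^m$ and $d=m(H-1)$. As in [3, Th. 1], the model is fixed and the controls are unconstrained.

### B. Summary of the Algorithm

Superscripts on $\mathcal F$, $\mathcal L_k$, and $h$ denote derivatives along the trajectory of $\mathbf U$. Fix a Levenberg–Marquardt parameter $\nu\ge0$. Starting from $V_H^b=h^b$ and $V_H^{bb}=h^{bb}$, the backward sweep computes

$$\begin{aligned}
Q_k^b&=\mathcal L_k^b+(\mathcal F_k^b)^{\mathsf T}V_{k+1}^b, & Q_k^u&=\mathcal L_k^u+(\mathcal F_k^u)^{\mathsf T}V_{k+1}^b,\\
Q_k^{bb}&=\mathcal L_k^{bb}+(\mathcal F_k^b)^{\mathsf T}V_{k+1}^{bb}\mathcal F_k^b, & Q_k^{ub}&=\mathcal L_k^{ub}+(\mathcal F_k^u)^{\mathsf T}V_{k+1}^{bb}\mathcal F_k^b,\\
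Q_k^{uu}&=\mathcal L_k^{uu}+\nu I+(\mathcal F_k^u)^{\mathsf T}V_{k+1}^{bb}\mathcal F_k^u,\\
\mathbf l_k&=-(Q_k^{uu})^{-1}Q_k^u, & \mathbf L_k&=-(Q_k^{uu})^{-1}Q_k^{ub},\\
V_k^b&=Q_k^b+(Q_k^{ub})^{\mathsf T}\mathbf l_k, & V_k^{bb}&=Q_k^{bb}+(Q_k^{ub})^{\mathsf T}\mathbf L_k.
\end{aligned}\tag{2}$$

The forward sweep with step $\varepsilon$ starts at $\hat{\mathbf b}_1=\mathbf b_1$ and sets

$$\hat{\mathbf u}_k=\mathbf u_k+\varepsilon\mathbf l_k+\mathbf L_k(\hat{\mathbf b}_k-\mathbf b_k),\qquad \hat{\mathbf b}_{k+1}=\mathcal F(\hat{\mathbf b}_k,\hat{\mathbf u}_k).\tag{3}$$

We write $G_\varepsilon(\mathbf U)$ for the resulting controls.

Fix $\kappa,\tau\in(0,1)$. The *trial steps* are $1,\tau,\tau^2,\dots$. At $\mathbf U=\mathbf U^{(i)}$, the algorithm takes the largest trial step $\varepsilon=\varepsilon_i$ that passes the test [3, eq. (43)]

$$J(G_\varepsilon(\mathbf U))\le J(\mathbf U)-\kappa\varepsilon\Lambda(\mathbf U),\qquad \Lambda=\sum_{k=1}^{H-1}(Q_k^u)^{\mathsf T}(Q_k^{uu})^{-1}Q_k^u,\tag{4}$$

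and sets $\mathbf U^{(i+1)}=G_{\varepsilon_i}(\mathbf U^{(i)})$. We call the sequence of iterates a *run*. A run *terminates* if some iterate is stationary.

The sweep (2) is associated with a quadratic model. For $\Delta\mathbf U=(\delta\mathbf u_k)_k$, let $\delta\mathbf b_1=0$ and $\delta\mathbf b_{k+1}=\mathcal F_k^b\delta\mathbf b_k+\mathcal F_k^u\delta\mathbf u_k$. For $k<H$, let $c_k$ be the sum of $\frac\nu2\|\delta\mathbf u_k\|^2$ and the first- and second-order Taylor terms of $\mathcal L_k$ in $(\delta\mathbf b_k,\delta\mathbf u_k)$. Let $c_H$ be the sum of the corresponding Taylor terms of $h$. By the chain rule,

$$\sum_{k=1}^Hc_k=\nabla J^{\mathsf T}\Delta\mathbf U+\tfrac12\Delta\mathbf U^{\mathsf T}M\Delta\mathbf U.\tag{5}$$

This defines a symmetric matrix $M(\mathbf U)=M_0(\mathbf U)+\nu I$, where $M_0$ does not depend on $\nu$.

### C. Important Definitions

Throughout, $\gamma=2(1-\kappa)$, and $\dim$ denotes Hausdorff dimension.

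*Definition 1:* Let $\mathbf U^*$ be a stationary point with $M(\mathbf U^*)\succ0$. Its *eigenvalues* are those of $A=M(\mathbf U^*)^{-1}\nabla^2J(\mathbf U^*)$. The point is *nondegenerate* if none of them is zero.

These eigenvalues are real and have the same signs as those of the Hessian. We denote the extreme ones by $\sigma_{\min}$ and $\sigma_{\max}$.

Given $0\le\alpha\le\beta$, let $\hat\varepsilon$ be the largest trial step with $\hat\varepsilon\beta<\gamma$. If $\alpha+\beta>2$, let $\varepsilon_+$ be the smallest trial step with $\varepsilon_+(\alpha+\beta)>2$, and let $\varepsilon_-=\tau\varepsilon_+$. For $\alpha<\beta$, put

$$v(\varepsilon)=\log\left|\frac{1-\varepsilon\beta}{1-\varepsilon\alpha}\right|,\qquad v_\pm=v(\varepsilon_\pm),\qquad \theta=\frac{-v_-}{v_+-v_-}.\tag{6}$$

*Definition 2:* A stationary point is *nonresonant* if the following conditions hold.

- (N1) $\varepsilon(\sigma+\sigma')\ne2$ for all trial steps $\varepsilon$ and all eigenvalues $\sigma,\sigma'$, equal or not.
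- (N2) $\varepsilon\sigma\ne\gamma$ for all trial steps $\varepsilon$ and all eigenvalues $\sigma$.
- (N3) $v_+/v_-$ is irrational for all eigenvalues $0\le\alpha<\beta$ with $\alpha+\beta>2$.

Under (N1), no factor $1-\varepsilon\sigma$ vanishes. Moreover, $v_+>0>v_-$, so $0<\theta<1$.

*Definition 3:* For eigenvalues $0\le\alpha\le\beta$ of a nonresonant point, the *rate function* is

$$r(\alpha,\beta)=\begin{cases}1-\alpha, & \alpha+\beta<2,\\[2pt] \hat\varepsilon\beta-1, & \hat\varepsilon(\alpha+\beta)>2,\\[2pt] |1-\varepsilon_+\alpha|^{\theta}\,|1-\varepsilon_-\alpha|^{1-\theta}, & \hat\varepsilon(\alpha+\beta)<2<\alpha+\beta.\end{cases}\tag{7}$$

Our analysis assumes $\tau\gamma\ge3/2$. In the third case we then have $\hat\varepsilon\le\varepsilon_-<1$, so $\varepsilon_-\beta\ge\hat\varepsilon\beta\ge\tau\gamma\ge3/2$ and $\varepsilon_-\alpha<1/2$. Since $\tau>3/4$, it follows that $\alpha<\beta$ and

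$$\varepsilon_\pm\alpha<1<\varepsilon_\pm\beta.\tag{8}$$

Consequently $r(\alpha,\alpha)=|1-\hat\varepsilon\alpha|$, and $0<r(\alpha,\beta)<1$ whenever $\alpha>0$.

## III. Theoretical Analysis

### A. Assumptions and Global Convergence

Fix a level $J_0$ such that $\Omega=\{\mathbf U:J(\mathbf U)<J_0\}$ is nonempty. All runs start in $\Omega$. We work under four assumptions.

*Assumption 1:* $\mathcal F$ maps $\mathcal B\times\mathbb R^m$ into $\mathcal B$. The functions $\mathcal F$, $\mathcal L_k$, and $h$ are real analytic on neighborhoods of their domains.

*Assumption 2:* $\Omega$ is bounded, and $Q_k^{uu}\succ0$ on its closure $\bar\Omega$ for every $k$.

*Assumption 3:* $\tau(1-\kappa)\ge3/4$, that is, $\tau\gamma\ge3/2$.

*Assumption 4:* Every stationary point in $\Omega$ is nonresonant.

*Remark 1:* Assumption 2 corresponds to the definiteness and compactness hypotheses of [3]. The Appendix verifies Assumptions 1 and 2 for GP beliefs with expected quadratic cost. Lemmas 1–3 use only these two assumptions.

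We begin with the known Gauss–Newton interpretation of the sweeps [9], [12], in the uniform form needed later.

*Lemma 1:* On $\bar\Omega$ we have $M\succ0$, the maps $G_\varepsilon$ are analytic, and

$$\Lambda=\nabla J^{\mathsf T}M^{-1}\nabla J,\qquad G_\varepsilon(\mathbf U)=\mathbf U-\varepsilon M^{-1}\nabla J+O(\varepsilon^2\|\nabla J\|^2),\tag{9}$$

uniformly in $\mathbf U\in\bar\Omega$ and $\varepsilon\in[0,1]$. At a stationary point, $DG_\varepsilon=I-\varepsilon A$.

*Proof:* Put $\mathcal V_k=(V_k^b)^{\mathsf T}\delta\mathbf b_k+\frac12\delta\mathbf b_k^{\mathsf T}V_k^{bb}\delta\mathbf b_k$ and $\mathbf a_k=\delta\mathbf u_k-\mathbf L_k\delta\mathbf b_k$. Substituting (2) gives

$$c_k+\mathcal V_{k+1}-\mathcal V_k=(Q_k^u)^{\mathsf T}\mathbf a_k+\tfrac12\mathbf a_k^{\mathsf T}Q_k^{uu}\mathbf a_k.$$

The linear map $\Delta\mathbf U\mapsto\mathbf a$ is block triangular with identity diagonal blocks. Let $\Pi$ be its inverse. Sum over $k$, using $\mathcal V_1=0$ and $\mathcal V_H=c_H$, and compare with (5):

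$$\Pi^{\mathsf T}\nabla J=(Q_k^u)_k,\qquad \Pi^{\mathsf T}M\Pi=\operatorname{diag}(Q_k^{uu}).$$

These identities yield $M\succ0$, the formula for $\Lambda$, and $\Pi\mathbf l=-M^{-1}\nabla J$.

Let $\mathcal R(\mathbf U,\mathbf a)$ be the output of (3) with $\mathbf a_k$ in place of $\varepsilon\mathbf l_k$. This map is analytic, with $\mathcal R(\mathbf U,0)=\mathbf U$ and $D_{\mathbf a}\mathcal R(\mathbf U,0)=\Pi$. Since $G_\varepsilon(\mathbf U)=\mathcal R(\mathbf U,\varepsilon\mathbf l)$, Taylor's theorem and compactness give (9). The formula for $DG_\varepsilon$ follows from (9). □

The next lemma shows that Assumption 4 can be met without perturbing the problem.

*Lemma 2:* Suppose that $\Omega$ contains countably many stationary points, and fix $\kappa$. For all but countably many $\nu$ satisfying Assumption 2, Assumption 4 holds for all but countably many $\tau$.

*Proof:* It suffices to treat one stationary point. List its eigenvalues with multiplicity. The product

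$$\prod_{j,j'}(\sigma_j+\sigma_{j'}-2)\prod_j(\sigma_j-\gamma)$$

is a symmetric polynomial in them, and hence a rational function of $\nu$. As $\nu\to\infty$ the eigenvalues tend to zero, so this function is not identically zero. Thus (N1) and (N2) hold at $\varepsilon=1$ for all but finitely many $\nu$.

Fix such a $\nu$. For each $j\ge1$, conditions (N1) and (N2) at $\varepsilon=\tau^j$ exclude finitely many $\tau$. If (N3) fails, then

$$\exp\big(2n_1v(\tau^j)+2n_2v(\tau^{j+1})\big)=1$$

for some pair $\alpha<\beta$ and integers $j\ge0$, $n_1,n_2\ge1$. The left side is rational in $\tau$. It is nonconstant, because $v(x)=-(\beta-\alpha)x+O(x^2)$ near zero. Each of these countably many equations therefore has finitely many solutions. □

*Lemma 3:* The accepted steps lie in a finite set, and every run converges to a stationary point in $\Omega$.

*Proof:* By (9), $J(G_\varepsilon(\mathbf U))\le J(\mathbf U)-\varepsilon\Lambda+C\varepsilon^2\Lambda$ on $\bar\Omega$ for some $C>0$. Hence (4) holds whenever $\varepsilon\le(1-\kappa)/C$, which proves the first claim. From (4) and (9) we then obtain $c,c'>0$ with

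$$J(\mathbf U^{(i)})-J(\mathbf U^{(i+1)})\ge c\|\nabla J(\mathbf U^{(i)})\|^2\ge c'\|\nabla J(\mathbf U^{(i)})\|\,\|\mathbf U^{(i+1)}-\mathbf U^{(i)}\|.\tag{10}$$

In particular, the gradients tend to zero, and equal consecutive costs imply equal consecutive iterates. By [13, Th. 3.2], if $J$ is analytic, a bounded sequence with the latter property converges whenever the first member of (10) is at least the last. The limit lies in $\Omega$ because the cost does not increase. □

*Remark 2:* The argument in [3] shows that successive updates vanish, which alone does not make the iterates converge. Lemma 3 supplies this step by a standard method. The new analysis starts below.

### B. Reduction to Two Eigenvalues

Assumptions 1–4 are now in force. In this subsection and the next, fix a nonterminating run with limit $\mathbf U^*$. Constants may depend on the run.

The relations (9) are invariant under linear changes of coordinates, so we may take $M(\mathbf U^*)=I$. Then $A=\nabla^2J(\mathbf U^*)$ is symmetric. Let $e_i=\|\mathbf U^{(i)}-\mathbf U^*\|$ and $g_i=\nabla J(\mathbf U^{(i)})$, and let $g_i^\sigma$ be the component of $g_i$ in the eigenspace of $\sigma$. Following Akaike's treatment of exact line search [14], define

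$$p_i(\sigma)=\frac{\|g_i^\sigma\|^2}{\|g_i\|^2},\qquad \rho_i=\sum_\sigma\sigma\,p_i(\sigma).$$

For a set $\mathcal G$ of eigenvalues, $p_i(\mathcal G)$ is its total weight.

Since $\|g_i\|=O(e_i)$, (9) and Taylor's theorem give

$$g_{i+1}=(I-\varepsilon_iA)g_i+O(e_i\|g_i\|).\tag{11}$$

By (N1) and the finiteness of the set of steps, it follows that

$$p_{i+1}(\sigma)=\frac{(1-\varepsilon_i\sigma)^2p_i(\sigma)}{\sum_{\sigma'}(1-\varepsilon_i\sigma')^2p_i(\sigma')}+O(e_i).\tag{12}$$

Similarly, a trial step $\varepsilon$ lowers the cost by $\varepsilon\|g_i\|^2(1-\varepsilon\rho_i/2+O(e_i))$, while $\Lambda=\|g_i\|^2(1+O(e_i))$. The step $\varepsilon_i$ was accepted and, if $\varepsilon_i<1$, the step $\varepsilon_i/\tau$ was rejected. Therefore

$$\varepsilon_i\rho_i\le\gamma+o(1),\tag{13}$$

$$\varepsilon_i\rho_i\ge\tau\gamma-o(1)\quad\text{whenever }\varepsilon_i<1.\tag{14}$$

Call an eigenvalue *active* if $\limsup_ip_i(\sigma)>0$. Call a step *recurrent* if it is accepted infinitely often. For large $i$, every $\varepsilon_i$ is recurrent.

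*Lemma 4:* No negative eigenvalue is active.

*Proof:* Put

$$N_i=\sum_{\sigma<0}\|g_i^\sigma\|^2,\qquad Z_i=\|g_i^0\|^2,\qquad P_i=\sum_{\sigma>0}\frac{\|g_i^\sigma\|^2}{\sigma},$$

with $Z_i=0$ if zero is not an eigenvalue. By (11), (13), and $\gamma<2$, there is $C>0$ with

$$P_{i+1}-P_i=\varepsilon_i\sum_{\sigma>0}(\varepsilon_i\sigma-2)\|g_i^\sigma\|^2+o(\|g_i\|^2)\le C(N_i+Z_i)+o(\|g_i\|^2).$$

Also $Z_{i+1}=Z_i+o(\|g_i\|^2)$, and $N_{i+1}\ge(1+4c)N_i-o(\|g_i\|^2)$ for some $c>0$. Thus $S_i=Z_i+(c/C)P_i$ satisfies

$$S_{i+1}\le(1+c)S_i+cN_i+o(\|g_i\|^2).$$

If a negative eigenvalue is active, there is $K\ge1$ such that $S_i\le KN_i$ for arbitrarily large $i$. At such an index $\|g_i\|^2=O(N_i)$. If the index is large enough, we obtain

$$N_{i+1}\ge(1+3c)N_i,\qquad S_{i+1}\le(1+3c)KN_i\le KN_{i+1}.$$

By induction $N_i\to\infty$, contradicting $g_i\to0$. □

We say that $\sigma$ *dominates* $\sigma'$ at the step $\varepsilon$ if $|1-\varepsilon\sigma|>|1-\varepsilon\sigma'|$. Of two distinct eigenvalues, the larger dominates when $\varepsilon(\sigma+\sigma')>2$, and the smaller when $\varepsilon(\sigma+\sigma')<2$. The following lemma removes dominated eigenvalues despite the errors in (12).

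*Lemma 5:* Let $\mathcal G$ be a set of active eigenvalues, and let $\sigma\in\mathcal G$ dominate the other members of $\mathcal G$ at every recurrent step. Suppose there is $c\in(0,1]$ such that, for each large $i$, one of the following holds:

- (a) $\sigma$ dominates all other active eigenvalues at $\varepsilon_i$;
- (b) $p_i(\mathcal G)\ge c$.

Then $\liminf_ip_i(\sigma)>0$ and $\mathcal G=\{\sigma\}$.

*Proof:* Put $X_i=p_i(\mathcal G\setminus\{\sigma\})/p_i(\sigma)$ and $Y_i=1/p_i(\sigma)-1$, so that $X_i\le Y_i$. By (12), there are constants $q<1$ and $C\ge1$ such that, along any set of indices on which $Y_i$ is bounded,

$$X_{i+1}\le qX_i+o(1),\qquad Y_{i+1}\le CY_i+o(1).$$

In case (a) we also have $Y_{i+1}\le qY_i+o(1)$, since inactive eigenvalues have weight $o(1)$. In case (b) we have $Y_i\le(1+X_i)/c$.

As $\sigma$ is active, there is $K\ge1$ with $Y_i\le K$ for arbitrarily large $i$. Let $K'=1+C(1+K)/c$. For large $i$, the estimates above show that the pair of inequalities $X_i\le K$, $Y_i\le K'$ passes from $i$ to $i+1$. Hence it holds for all large $i$. This bounds $p_i(\sigma)$ from below and gives $X_i\to0$, so no other member of $\mathcal G$ can be active. □

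We can now classify the long-run behavior of the line search.

*Lemma 6:* Let $\alpha$ and $\beta$ be the smallest and largest active eigenvalues. The run is of one of two types.

- *Type I:* $\alpha=\beta$, and $\varepsilon_i=\hat\varepsilon$ for all large $i$.
- *Type II:* $\alpha<\beta$, no other eigenvalue is active, and both weights have positive lower limits. The pair $(\alpha,\beta)$ falls in the third case of (7), and the recurrent steps are exactly $\varepsilon_+$ and $\varepsilon_-$.

*Proof:* By Lemma 4, $\alpha\ge0$. If $\alpha=\beta$, then $\rho_i\to\beta$, and (13), (14), and (N2) give type I.

Let $\alpha<\beta$ and $s=\alpha+\beta$. Call a trial step *long* if $\varepsilon s>2$ and *short* if $\varepsilon s<2$. At a long step, $\beta$ dominates all other active eigenvalues. At a short step, $\alpha$ does. If the recurrent steps were all of one kind, Lemma 5 applied to the whole active set would give $\alpha=\beta$. So both kinds recur, and every short step is less than one.

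Apply (14) to the smallest recurrent step, using $\rho_i\le\beta+o(1)$. A long step is at least $1/\tau$ times that step. With (N2), we get

$$\varepsilon\beta\ge\tau\gamma\ge\tfrac32\ \text{ for recurrent }\varepsilon,\qquad \varepsilon\beta>\gamma\ \text{ for long }\varepsilon.\tag{15}$$

The second inequality shows that $\hat\varepsilon$ is short. Hence $(\alpha,\beta)$ falls in the third case of (7).

*1) Upper part of the spectrum:* Let $\mathcal G$ consist of the active eigenvalues greater than $\beta/3$. By (15), $\beta$ dominates the rest of $\mathcal G$ at every recurrent step. At a short step $\varepsilon_i\beta<2$, so (14) gives

$$\tfrac34\beta-o(1)\le\rho_i\le\tfrac13\beta+\tfrac23\beta\,p_i(\mathcal G)+o(1).$$

Thus $p_i(\mathcal G)\ge1/2$ at all late short steps. By Lemma 5, $\liminf p_i(\beta)>0$, and the other active eigenvalues form a set $\mathcal A\subset[0,\beta/3]$.

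*2) Lower part of the spectrum:* The ratio $y_i=p_i(\mathcal A)/p_i(\beta)$ is eventually bounded. At long steps, $y_{i+1}\le qy_i+o(1)$ for some $q<1$. At a short step, put $x=\varepsilon_i\beta\in[3/2,2)$. Inequality (14) implies

$$\sum_{\sigma\in\mathcal A}\big(\tfrac32-\varepsilon_i\sigma\big)p_i(\sigma)\le\big(x-\tfrac32\big)p_i(\beta)+o(1).$$

For $\sigma\in\mathcal A$ we have $0\le\varepsilon_i\sigma<1$, and hence $(1-\varepsilon_i\sigma)^2\le\frac23(\frac32-\varepsilon_i\sigma)$. By (12),

$$y_{i+1}\le\frac{2x-3}{3(x-1)^2}+o(1)\le\frac13+o(1).$$

The two estimates together give $\limsup y_i\le1/3$, so $\liminf\rho_i\ge3\beta/4$. By (13), every recurrent step satisfies $\varepsilon\beta<8/3$, and therefore $\varepsilon\sigma<1$ on $\mathcal A$. So $\alpha$ dominates the rest of $\mathcal A$ at every recurrent step.

At long steps, (13) gives $p_i(\beta)\le\gamma/(\varepsilon_i\beta)+o(1)$. By (15), $p_i(\mathcal A)$ is then bounded away from zero for large $i$. Lemma 5 yields $\mathcal A=\{\alpha\}$ and $\liminf p_i(\alpha)>0$.

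*3) Recurrent steps:* The lower and upper limits $\underline\rho$ and $\bar\rho$ of $\rho_i$ now lie in $(\alpha,\beta)$. Equation (12) becomes $\rho_{i+1}=T_{\varepsilon_i}(\rho_i)+o(1)$, where

$$T_\varepsilon(\rho)=\rho+\frac{\varepsilon s-2}{\varepsilon}\,\xi,\qquad \xi=\frac{\varepsilon^2\omega}{(1-\varepsilon\rho)^2+\varepsilon^2\omega},\qquad \omega=(\rho-\alpha)(\beta-\rho).$$

The map $T_\varepsilon$ multiplies $(\rho-\alpha)/(\beta-\rho)$ by $e^{2v(\varepsilon)}$. It is therefore increasing on $(\alpha,\beta)$. It moves every point up if $\varepsilon$ is long and down if $\varepsilon$ is short.

Write $t=\varepsilon\rho$. Since $\alpha\beta\ge0$, we have $\varepsilon^2\omega\le t(\varepsilon s-t)$, whence

$$0<\xi\le\frac{t(\varepsilon s-t)}{1+t(\varepsilon s-2)}.$$

The right side is at most $t/2$ when $t\ge2-1/(\varepsilon s)$. Consequently,

$$\varepsilon\rho\ge2-\frac1{\varepsilon s}\quad\Longrightarrow\quad T_\varepsilon(\rho)\text{ lies between }\rho\text{ and }\frac{\varepsilon\rho s}{2}.\tag{16}$$

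Choose a subsequence on which $\rho_{i+1}\to\underline\rho$, $\rho_i\to\rho$, and $\varepsilon_i=\varepsilon$. Then $T_\varepsilon(\rho)=\underline\rho\le\rho$, so $\varepsilon$ is short. By (14), $\varepsilon\rho\ge\tau\gamma\ge3/2>2-1/(\varepsilon s)$. Hence (16) gives $\underline\rho\ge\tau\gamma s/2$. By (13), every recurrent step now satisfies $\tau\varepsilon s\le2$. The only recurrent long step is therefore $\varepsilon_+$.

Put $\rho^*=\gamma/\varepsilon_+$. By (13) and (15), $\underline\rho\le\rho^*<\beta$. The same subsequence argument gives $\bar\rho=T_{\varepsilon_+}(\rho)$ for some $\rho\le\rho^*$. Since $\varepsilon_+s<2/\tau$,

$$2-\frac1{\varepsilon_+s}<2-\frac\tau2\le\frac3{2\tau}\le\gamma=\varepsilon_+\rho^*.$$

So (16) applies at $\rho^*$, and $\bar\rho\le T_{\varepsilon_+}(\rho^*)\le\gamma s/2$. By (14), a recurrent short step satisfies $(\varepsilon/\tau)s\ge2$. By (N1), it equals $\varepsilon_-$. □

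### C. Step Sequence and Rate

Define the mean amplification of an eigenvalue along the run by

$$\phi(\sigma)=\begin{cases}|1-\hat\varepsilon\sigma| & \text{in type I},\\ |1-\varepsilon_+\sigma|^\theta\,|1-\varepsilon_-\sigma|^{1-\theta} & \text{in type II}.\end{cases}$$

By (6) and (7), $\phi(\alpha)=\phi(\beta)=r(\alpha,\beta)$. Let $\mathcal W_\ell$ be the set of words $w=(w_1,\dots,w_\ell)$ that occur infinitely often as $\ell$ consecutive accepted steps. For fixed $\ell$, every sufficiently late block of length $\ell$ belongs to $\mathcal W_\ell$.

*Lemma 7:* The following statements hold.

1) $\mathcal W_\ell$ has at most $4\ell^2$ elements.
2) There is $C$, independent of $\ell$, such that for all $w\in\mathcal W_\ell$ and all eigenvalues $\sigma$,
$$C^{-1}\phi(\sigma)^\ell\le\prod_{j=1}^\ell|1-w_j\sigma|\le C\phi(\sigma)^\ell.\tag{17}$$
3) $\|g_i\|^{1/i}\to r(\alpha,\beta)$. If $\alpha>0$, then $e_i=\Theta(r(\alpha,\beta)^i)$. In type II, the step $\varepsilon_+$ has limiting frequency $\theta$.

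*Proof:* In type I, the first two statements are immediate. In type II, for large $i$ put

$$z_i=\log\frac{\|g_i^\beta\|}{\|g_i^\alpha\|}-\frac12\log\frac{\rho^*-\alpha}{\beta-\rho^*}.$$

This sequence is bounded by Lemma 6. By (11), (13), and (14),

$$z_{i+1}=z_i+v(\varepsilon_i)+O(e_i),\qquad \begin{cases}z_i\le o(1)&\text{if }\varepsilon_i=\varepsilon_+,\\ z_i\ge-o(1)&\text{if }\varepsilon_i=\varepsilon_-.\end{cases}\tag{18}$$

Without the errors, this is rotation by $v_+$ on the interval $[v_-,v_+]$ with its endpoints identified.

Given $w\in\mathcal W_\ell$, take a subsequence of its occurrences along which the initial value of $z_i$ converges to some $\zeta$. Put $\zeta_j=\zeta+v(w_1)+\dots+v(w_{j-1})$ for $1\le j\le\ell+1$. By (18), $\zeta_j\le0$ if $w_j=\varepsilon_+$, and $\zeta_j\ge0$ if $w_j=\varepsilon_-$. By (N3), at most one $\zeta_j$ is zero. So each $\zeta$ is compatible with at most two words.

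Remove from the real line the points $-n_1v_+-n_2v_-$ with integers $0\le n_1,n_2<\ell$. On each remaining interval, the compatible word is unique and constant. This gives at most $2\ell^2+(\ell^2+1)\le4\ell^2$ words, proving 1).

If $w$ contains $n_+$ letters $\varepsilon_+$, then

$$\zeta_{\ell+1}-\zeta_1=(n_+-\theta\ell)(v_+-v_-).$$

The left side is at most $2\limsup|z_i|$ in absolute value. Hence $n_+-\theta\ell$ is bounded independently of $\ell$ and $w$, proving 2).

Summing (18) shows that the number of steps $\varepsilon_+$ before iteration $i$ is $\theta i+O(1+\sum_{j<i}e_j)$. This gives the frequency. In both types $p_i(\alpha)$ is eventually bounded below, so (11) gives

$$\log\|g_{i+1}^\alpha\|=\log\|g_i^\alpha\|+\log|1-\varepsilon_i\alpha|+O(e_i).$$

It follows that

$$\log\|g_i\|=i\log r(\alpha,\beta)+O\Big(1+\sum_{j<i}e_j\Big).\tag{19}$$

Since $e_i\to0$, we obtain $\|g_i\|^{1/i}\to r(\alpha,\beta)$.

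If $\alpha>0$, this limit is less than one. By (9), $e_i=O(\sum_{j\ge i}\|g_j\|)$, so $\sum_ie_i<\infty$. The error in (19) is then bounded, and $\|g_i\|=\Theta(r(\alpha,\beta)^i)$. The same estimate holds for $e_i$, by the preceding bound and $\|g_i\|=O(e_i)$. □

### D. Exceptional Initializations

Call a run *exceptional* if it terminates, or if it does not terminate and $\phi_*=\max_\sigma\phi(\sigma)$ satisfies one of the following:

- (E1) $\phi_*>1$;
- (E2) the limit is nondegenerate and $\phi_*>\phi(\alpha)$.

The maximum is taken over all eigenvalues of the limit, active or not. In either case, each block of steps imposes an exponentially thin constraint on the starting point. By Lemma 7, there are only polynomially many blocks of a given length. The next lemma combines these two facts.

*Lemma 8:* The set $\mathcal N\subset\Omega$ of starting points of exceptional runs satisfies $\dim\mathcal N\le d-1$.

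*Proof:* For a word $w$, let $G_w=G_{w_\ell}\circ\dots\circ G_{w_1}$, where each factor has domain $\Omega$.

*1) A countable family of sets:* In the original coordinates, consider the following data:

- a finite set $\mathcal W$ of words of trial steps;
- an open ball $B$ with rational center and radius;
- a point $\mathbf c$ that is rational or is a nondegenerate stationary point;
- a rational number $q\in(0,1]$.

Nondegenerate stationary points are isolated, so there are countably many choices. Let $\mathcal Z(\mathcal W,B,\mathbf c,q)$ be the set of points $\mathbf x_0$ that begin a sequence satisfying

$$\mathbf x_j\in B,\qquad\|\mathbf x_j-\mathbf c\|\le q^j,\qquad \mathbf x_{j+1}\in\{G_w(\mathbf x_j):w\in\mathcal W\}\qquad(j\ge0).$$

For $\eta>0$, let $\mathcal Z_\eta$ be the union of those sets in this family whose dimension is at most $d-1+\eta$. Then $\dim\mathcal Z_\eta\le d-1+\eta$.

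*2) Every nonterminating exceptional run meets $\mathcal Z_\eta$:* Under (E1), take $q=1$. Otherwise (E2) holds, so $\alpha>0$ and $\phi(\alpha)<1$. In that case take a rational $q$ with $\phi(\alpha)<q<\min\{1,\phi_*\}$.

Let $\mathcal E$ be the sum of the eigenspaces with $\phi(\sigma)=\phi_*$, and let $\mathcal E'$ be the sum of the others. Use the norm $\max\{\|\mathbf x_{\mathcal E}\|,\|\mathbf x_{\mathcal E'}\|\}$, with the components measured in the coordinates of Section III-B. Choose $K\in(q,\phi_*)$ larger than every value of $\phi$ belonging to $\mathcal E'$.

For $w\in\mathcal W_\ell$, the matrix $D_w=DG_w(\mathbf U^*)=\prod_j(I-w_jA)$ preserves both subspaces. By (17), for large $\ell$ it expands $\mathcal E$ by at least $2K^\ell$ and has norm at most $K^\ell/2$ on $\mathcal E'$. Fix such an $\ell$ for which also

$$\frac{\log(4\ell^2)}{\ell\log(K/q)}\le\eta.\tag{20}$$

Choose a rational ball $B\ni\mathbf U^*$ of radius at most one on which every $G_w-D_w$, $w\in\mathcal W_\ell$, is defined and has Lipschitz constant at most $K^\ell/2$. Let $\mathbf c$ be the center of $B$ under (E1), and let $\mathbf c=\mathbf U^*$ otherwise. Put $\mathcal Z=\mathcal Z(\mathcal W_\ell,B,\mathbf c,q^\ell)$. By Lemma 7, for large $i$ the sequence $\mathbf x_j=\mathbf U^{(i+j\ell)}$ shows that $\mathbf U^{(i)}\in\mathcal Z$. It remains to bound $\dim\mathcal Z$.

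Let $\mathbf x,\mathbf y\in B$, and put $\Delta=\mathbf x-\mathbf y$ and $\tilde\Delta=G_w(\mathbf x)-G_w(\mathbf y)$. If $\|\Delta_{\mathcal E}\|\ge\|\Delta_{\mathcal E'}\|$, then

$$\|\tilde\Delta_{\mathcal E}\|\ge K^\ell\|\Delta_{\mathcal E}\|\ge\|\tilde\Delta_{\mathcal E'}\|.\tag{21}$$

Cover $\mathcal Z$ by at most $(4\ell^2)^j$ pieces according to the first $j$ words used, and put $\delta=(q/K)^{\ell j}$. Consider two points in one piece. Either $\|\Delta_{\mathcal E}\|<\|\Delta_{\mathcal E'}\|$, or (21) can be iterated $j$ times. In the latter case $K^{\ell j}\|\Delta_{\mathcal E}\|\le Cq^{\ell j}$, with $C$ independent of $j$. In both cases,

$$\|\Delta_{\mathcal E}\|\le\max\{\|\Delta_{\mathcal E'}\|,C\delta\}.$$

Since $\dim\mathcal E'\le d-1$, the projection of $B$ onto $\mathcal E'$ can be covered by $O(\delta^{-(d-1)})$ sets of diameter $\delta$. The part of a piece lying over one of these sets has diameter $O(\delta)$. Thus $\mathcal Z$ is covered by $O((4\ell^2)^j\delta^{-(d-1)})$ sets of diameter $O(\delta)$. Letting $j\to\infty$ and using (20) gives $\dim\mathcal Z\le d-1+\eta$. Hence $\mathcal Z\subset\mathcal Z_\eta$.

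*3) Return to the starting point:* The zero set of a nonzero analytic function on a connected open subset of $\mathbb R^d$ has dimension at most $d-1$ [15].

Each component of $\Omega$ is bounded and has $J=J_0$ on its boundary. So $J$ is nonconstant on it and attains an interior minimum. At that minimum, $\det DG_\varepsilon=\det(I-\varepsilon A)\ne0$ for every trial step, by (N1). Therefore the stationary set $\mathcal S\subset\Omega$ and the sets $\{\det DG_\varepsilon=0\}$ have dimension at most $d-1$. Where its determinant is nonzero, $G_\varepsilon$ is a local diffeomorphism. It follows that

$$\dim G_\varepsilon^{-1}(X)\le\max\{d-1,\dim X\}\quad\text{for every set }X.$$

By part 2), $\mathcal N$ lies in the countable union of the sets $G_w^{-1}(\mathcal S\cup\mathcal Z_\eta)$ over all finite words, including the empty one. So $\dim\mathcal N\le d-1+\eta$ for every $\eta>0$. □

### E. Main Result

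We are ready to state and prove the convergence theorem.

***Theorem 1:*** Under Assumptions 1–4, the PDDP iteration (2)–(4) has the following properties.

1) From every $\mathbf U^{(0)}\in\Omega$, the iterates converge to a stationary point $\mathbf U^*$. Unless the run terminates, $\mathbf U^*$ has eigenvalues $0\le\alpha\le\beta$ such that $\|\nabla J(\mathbf U^{(i)})\|^{1/i}\to r(\alpha,\beta)$.

2) There is a set $\mathcal N$ with $\dim\mathcal N\le d-1$, hence of Lebesgue measure zero, such that $\nabla^2J(\mathbf U^*)\succeq0$ whenever $\mathbf U^{(0)}\in\Omega\setminus\mathcal N$.

3) If $\mathbf U^{(0)}\in\Omega\setminus\mathcal N$ and $\mathbf U^*$ is nondegenerate, then $\mathbf U^*$ is a strict local minimizer. With $r=r(\sigma_{\min},\sigma_{\max})\in(0,1)$,
$$\|\mathbf U^{(i)}-\mathbf U^*\|=\Theta(r^i),\qquad J(\mathbf U^{(i)})-J(\mathbf U^*)=\Theta(r^{2i}),\tag{22}$$
where the implied constants depend on the run. In the first two cases of (7), the accepted step is eventually constant. In the third, it eventually takes only the values $\varepsilon_+$ and $\varepsilon_-$, with frequencies $\theta$ and $1-\theta$.

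*Proof:* Part 1) follows from Lemmas 3, 4, and 7.

Take $\mathcal N$ from Lemma 8. A negative eigenvalue has $\phi(\sigma)>1$, which makes the run exceptional by (E1). This proves part 2).

In part 3), the Hessian is positive definite by part 2). Since (E2) fails, $\phi(\sigma)\le\phi(\alpha)$ for every eigenvalue. We check that $r(\alpha,\beta)=r(\sigma_{\min},\sigma_{\max})$, noting that $\alpha\ne1$ by (N1).

- *Type I with $\alpha<1$.* Here $\hat\varepsilon=1$, and $|1-\sigma|\le1-\alpha$ for all $\sigma$. So $\alpha=\sigma_{\min}$ and, by (N1), $\sigma_{\min}+\sigma_{\max}<2$. This is the first case of (7), and both rates equal $1-\alpha$.
- *Type I with $\alpha>1$.* Either $\hat\varepsilon=1$ or $\hat\varepsilon\alpha\ge\tau\gamma$, so $\hat\varepsilon\alpha>1$. Thus $|1-\hat\varepsilon\sigma|\le\hat\varepsilon\alpha-1$ for all $\sigma$. So $\alpha=\sigma_{\max}$ and, by (N1), $\hat\varepsilon(\sigma_{\min}+\sigma_{\max})>2$. This is the second case, and both rates equal $\hat\varepsilon\alpha-1$.
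- *Type II.* By (8), $\phi$ is strictly decreasing on $(-\infty,\alpha]$ and strictly increasing on $[\beta,\infty)$. Since $\phi(\alpha)=\phi(\beta)$, we get $\alpha=\sigma_{\min}$ and $\beta=\sigma_{\max}$. This is the third case.

Lemmas 6 and 7 now give the first estimate in (22) and the description of the steps. The second estimate follows from positive definiteness of the Hessian. □

For the basic setting of [3], the hypotheses hold generically.

*Corollary 1:* Let $\mathcal F$ be given by moment matching for a GP with squared exponential kernels. Let the costs be the expected quadratic costs (23) of the Appendix, and fix $\kappa<1/4$. Take, in this order, almost any reference control sequence, any $\nu\ge0$ outside a countable set, and any $\tau\in[\frac{3}{4(1-\kappa)},1)$ outside a countable set. Then, from almost every $\mathbf U^{(0)}\in\mathbb R^d$, PDDP converges to a strict local minimizer and satisfies (22).

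*Proof:* The reference controls enter $\nabla J$ only through the additive term $(-2\mathbf R\mathbf u_k^{\rm ref})_k$. By Sard's theorem, for almost every reference all stationary points are nondegenerate, and hence countable in number. By the Appendix, Assumptions 1 and 2 hold for every $J_0$ and $\nu$. Apply Lemma 2 and Theorem 1 along a sequence $J_0\to\infty$. □

*Remark 3:* Let $\alpha=\sigma_{\min}>0$ and $\beta=\sigma_{\max}$. The best contraction factor of a constant step is $\min_\varepsilon\max_\sigma|1-\varepsilon\sigma|=(\beta-\alpha)/(\beta+\alpha)$. In the third case of (7), backtracking is strictly faster. To see this, put $\bar\varepsilon=\theta\varepsilon_++(1-\theta)\varepsilon_-$. By (8) and the strict inequality between geometric and arithmetic means,

$$r=\phi(\alpha)<1-\bar\varepsilon\alpha,\qquad r=\phi(\beta)<\bar\varepsilon\beta-1.$$

Multiplying these by $\beta$ and $\alpha$, respectively, and adding gives $r<(\beta-\alpha)/(\beta+\alpha)$. The third case occurs, for example, whenever $\alpha+\beta>2$ and $\alpha\le\kappa(\alpha+\beta)$. Since $\theta$ is irrational, the steps are then never eventually periodic.

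### F. Relation to Existing Works

Table I compares Theorem 1 with the closest results. Global first-order convergence of line-search DDP goes back to Yakowitz and Rutherford [4]. Later results of this kind include [3], [5], and the constrained filter method of Xu and Shames [6]. Baumgärtner, Messerer, and Diehl [8] characterize the local contraction of the full-step iteration. In our notation that factor is $\max_\sigma|1-\sigma|$, which gives no convergence when $\sigma_{\max}>2$. Formula (7) covers those minimizers as well. Roulet *et al.* [9] reach stronger conclusions on a narrower class of problems.

**TABLE I. Comparison of convergence guarantees**

| | Step rule | Setting | Limit | Rate |
|---|---|---|---|---|
| This paper | Backtracking with reset | Assumptions 1–4 | Second-order, outside codimension one | Exact |
| PDDP [3] | Backtracking with reset | $Q^{uu}\succ0$, compactness | First-order | Not given |
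| Filter DDP [6] | Filter line search | Nonlinear constraints | A first-order limit point | Not part of the global result |
| Local analysis [8] | Full step | Start near a solution | That solution | Local contraction factor |
| Roulet *et al.* [9] | Regularization | Surjective control Jacobian | Global minimum | Locally quadratic |
| Gradient descent [11] | Backtracking made eventually constant | $C^2$ cost, generic first step | Second-order, almost everywhere | Not part of the avoidance result |

The saddle avoidance results in [10], [11], and [16] concern steps that are constant, eventually constant, or scheduled in advance. By Remark 3, the steps studied here need not become constant or periodic, and they depend on the iterates.

Several ideas in the proof are borrowed. The spectral weights, and the phenomenon of two surviving eigenvalues, come from Akaike [14], who treated exact line search on quadratics. In that setting the rate varies with the initialization (see also [17]), whereas the rate in (22) depends only on the limit and the parameters. The small number of words generated by a rotation is classical [18]. The cone estimate (21) is standard in invariant manifold theory [19], and weighing expansion against the number of branches is familiar from piecewise expanding maps [20]. The last step of Lemma 8 follows [10] and [11]. What we believe to be new is the classification of backtracking in Lemmas 6 and 7, the rate (7), and the resulting Theorem 1.

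## IV. Examples

### A. Gradient Descent

Take $H=2$, a scalar state, $\mathcal L_1=0$, $h(\mu,\Sigma)=\mu$, and $\mathcal F(\mathbf b,\mathbf u)=(f(\mathbf u),0)$, where $f$ is analytic and coercive. For $\nu>0$ we have $J=f$ and $M=\nu I$. The iteration (2)–(4) is then gradient descent with standard Armijo backtracking from the step $1/\nu$. Theorem 1 therefore applies to that method. The remaining examples use this construction with $\nu=1$ and quadratic $f$.

### B. Sharpness of the Dimension Bound

Let $d\ge2$, and let the eigenvalues be distinct and lie in $(0,1)$. The full step is always accepted. Every run starting in the hyperplane through the minimizer orthogonal to the eigenvector of $\sigma_{\min}$ converges faster than (22). So the bound $d-1$ in Theorem 1 cannot be lowered.

### C. An Unstable Full Step

Let $\kappa=0.01$ and $\tau=0.8$, with eigenvalues $0.1$ and $2.2$. The full step amplifies the second component by $1.2$. Here $\varepsilon_+=1$, $\varepsilon_-=0.8$, $v_+=\log(4/3)$, and $v_-=\log(19/23)$, and the minimizer is nonresonant. From almost every start, the full step is accepted with frequency $\theta\approx0.399$, and $r\approx0.912$. The best constant step gives $21/23\approx0.913$.

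### D. Role of the Reduction Factor

Assumption 3 cannot simply be dropped from the rate statement. Let $\kappa=0.01$ and $\tau=1/2$, with the nonresonant eigenvalues $0.5$, $1.8$, and $2.01$. Formula (7) gives $r<0.53$. Only the steps $1$ and $1/2$ are ever accepted. If a fraction $x$ of the first $i$ steps are full, the first two components shrink per step by the mean factors

$$0.5^x\,0.75^{1-x}\quad\text{and}\quad0.8^x\,0.1^{1-x}.$$

The first exceeds $0.535$ for $x\le0.81$, and the second exceeds $0.535$ for $x\ge0.81$. Hence (22) fails for almost every start.

## V. Discussion and Conclusion

We have strengthened the convergence theorem of [3] in two respects, while keeping its sweeps and its acceptance test. Outside a set of initializations of codimension at least one, the limit is second-order stationary, and a nondegenerate limit is approached at the exact rate (7). Both conclusions come from one structural fact: the line search eventually uses a single step, or two adjacent steps selected by a perturbed circle rotation.

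The results have limits. They are asymptotic, and they do not bound the time spent near a saddle. They concern local optimality for a fixed learned model, with fixed regularization and no control constraints. Assumption 4 can fail along a continuum of stationary points with varying eigenvalues, which Lemma 2 does not cover. We do not claim that the constant $3/4$ in Assumption 3 is optimal. For the common choice $\tau=1/2$, Section IV-D shows that interior eigenvalues can affect the rate, and our argument does not decide saddle avoidance.

## Appendix: Verification of the Assumptions for GP Beliefs

Moment matching [21] defines $\mathcal F(\mathbf b,\mathbf u)$ as the mean and covariance of $\mathbf x+\mathbf f(\tilde{\mathbf x})$, possibly with independent noise added. Here $\mathbf f$ is the GP posterior, and $\tilde{\mathbf x}=(\mathbf x,\mathbf u)$ is Gaussian with mean $\tilde{\boldsymbol\mu}=(\boldsymbol\mu,\mathbf u)$ and covariance $\tilde{\boldsymbol\Sigma}=\operatorname{diag}(\boldsymbol\Sigma,0)$. A covariance matrix is positive semidefinite, so $\mathcal F$ takes values in $\mathcal B$.

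With squared exponential kernels, the posterior means, their products, and the posterior variances are finite linear combinations of constants and functions

$$\psi(\tilde{\mathbf x})=\exp\big(-\tfrac12(\tilde{\mathbf x}-\mathbf c)^{\mathsf T}\mathbf W^{-1}(\tilde{\mathbf x}-\mathbf c)\big),\qquad\mathbf W\succ0.$$

Gaussian integration gives

$$\mathbb E[\psi]=\det(I+\tilde{\boldsymbol\Sigma}\mathbf W^{-1})^{-1/2}\exp\big(-\tfrac12(\tilde{\boldsymbol\mu}-\mathbf c)^{\mathsf T}(\tilde{\boldsymbol\Sigma}+\mathbf W)^{-1}(\tilde{\boldsymbol\mu}-\mathbf c)\big),$$

$$\operatorname{Cov}[\tilde{\mathbf x},\psi]=\tilde{\boldsymbol\Sigma}(\tilde{\boldsymbol\Sigma}+\mathbf W)^{-1}(\mathbf c-\tilde{\boldsymbol\mu})\,\mathbb E[\psi].$$

Both expressions are analytic wherever $\tilde{\boldsymbol\Sigma}+\mathbf W\succ0$, which is an open neighborhood of $\mathcal B\times\mathbb R^m$. The entries of $\mathcal F$ are polynomials in $\mathbf b$ and finitely many such expressions, so $\mathcal F$ is analytic.

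The expected quadratic running cost is

$$\mathcal L_k=(\boldsymbol\mu-\mathbf x_k^{\rm goal})^{\mathsf T}\mathbf Q(\boldsymbol\mu-\mathbf x_k^{\rm goal})+\operatorname{tr}(\mathbf Q\boldsymbol\Sigma)+(\mathbf u-\mathbf u_k^{\rm ref})^{\mathsf T}\mathbf R(\mathbf u-\mathbf u_k^{\rm ref}),\tag{23}$$

with $\mathbf Q\succeq0$ and $\mathbf R\succ0$. The terminal cost has the same form without the control term. These costs are polynomials, so Assumption 1 holds.

All terms in (23) are nonnegative and the control term is coercive, so every sublevel set of $J$ is bounded. The costs are also convex in $(\mathbf b,\mathbf u)$. If $V_{k+1}^{bb}\succeq0$, then $Q_k^{uu}\succeq2\mathbf R$, and $V_k^{bb}$ is a Schur complement of a positive semidefinite matrix, so $V_k^{bb}\succeq0$. Backward induction proves Assumption 2 for all $J_0$ and all $\nu\ge0$.
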